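\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm d}
\newcommand{\pd}{\partial}
\newcommand{\ee}{\mathrm e}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbf P}
\newcommand{\KK}{\mathbb K}
\newcommand{\TT}{\mathsf T}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\newcommand{\fl}{\mathfrak l}
\allowdisplaybreaks

\title{\textbf{A sharp balance condition in small dispersion asymptotics
for an SPDE in two space dimensions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear parabolic stochastic partial differential equation on the unit square, with
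diffusivity $\theta_2$, noise level $\epsilon$ and an unknown initial value, is observed
at $N$ times on an $M_1\times M_2$ grid. The known results on estimating its coefficients
need a smooth initial value and a lower bound on $\epsilon$ by a power of $N$.
We construct estimators of the diffusive and advective parameters that are asymptotically
normal at rate $N$, for every initial value in $L^2$ and every unknown damping parameter,
provided that $\ell=\lim \log(1/\epsilon)/(M_1M_2N)$ is less than $2\pi\theta_2$.
For $M_1\asymp M_2\asymp\sqrt N$ this threshold is sharp in the minimax sense.
Below it, the unknown initial value multiplies the minimax variance for $\theta_2$ by exactly
$(1-\sqrt{\ell/(2\pi\theta_2)})^{-1}$. The conditions for estimating the reaction parameter
are relaxed as well.

\begin{center}\textbf{Keywords and phrases}\end{center}
Aliasing, balance condition, minimax lower bound, small noise,
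stochastic partial differential equations, unknown initial value.
\end{abstract}

\section{Introduction}

Parabolic stochastic partial differential equations (SPDEs) describe quantities, such as a
temperature or a concentration, that diffuse and drift under random forcing. When the forcing
is weak, the data are dominated by the decay of an initial profile, which the statistician
usually does not know. This paper determines how weak the forcing can be before that profile
obstructs inference.

The model is
\begin{equation}\label{spde}
\dd X_t=-A_\theta X_t\,\dd t+\epsilon\,\dd W_t^Q,\qquad
-A_\theta=\theta_2(\pd_y^2+\pd_z^2)+\theta_1\pd_y+\eta_1\pd_z+\theta_0,
\end{equation}
for $t\in[0,1]$ on $D=(0,1)^2$, with zero Dirichlet boundary values. Both the deterministic
initial value $X_0\in L^2(D)$ and
$\theta=(\theta_0,\theta_1,\eta_1,\theta_2)\in\mathbb R^3\times(0,\infty)$ are unknown.
The spatial smoothness of $W^Q$ is set by a damping parameter $\alpha>0$.

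Estimation from grid data has been studied by Bibinger and Trabs \cite{BT}, Hildebrandt and
Trabs \cite{HT} and Bossert \cite{Bo}. Lower bounds for several observation schemes are in
\cite{HT,ATW,PR}. Small noise was treated by Kaino and Uchida \cite{KU} in one space dimension
and by Tonaki, Kaino and Uchida \cite{TKU0} in two.

Our starting point is Tonaki, Kaino and Uchida \cite{TKU}. They take a known $\alpha\in(0,3)$,
assume $\|A_\theta^{(1+\alpha_0)/2}X_0\|<\infty$ for some $\alpha_0\in(0,3)$, and impose the
balance condition
\begin{equation}\label{oldB}
\epsilon^2N^{1+\alpha_0-\alpha}\to\infty .
\end{equation}
Their Theorem 2.1 bounds the error in $(\theta_1,\eta_1,\theta_2)$ by $O_\PP(1/\mathcal R)$, where
\begin{equation}\label{oldR}
\mathcal R\asymp N\wedge N^{3-\alpha}\wedge\epsilon^2N^{1+\alpha_0-\alpha},
\end{equation}
with a further logarithmic loss at $\alpha=2$. The latest result that we know of for this
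model is \cite{TKU26}. It allows an unknown $\alpha\in(0,3)$, under a slightly stronger balance
condition and at the rate $\mathcal R/\log N$. Neither theorem gives a limit distribution.

We prove a central limit theorem at rate $N$ for every unknown $\alpha>0$ and every
$X_0\in L^2(D)$. Condition \eqref{oldB} is replaced by
\begin{equation}\label{newB}
\limsup_{N\to\infty}\frac{\log(1/\epsilon)}{M_1M_2N}<2\pi\theta_2 ,
\end{equation}
so $\epsilon$ may be exponentially small in the total number of observations. When
$M_1\asymp M_2\asymp\sqrt N$, we show that the constant $2\pi\theta_2$ cannot be increased.
The reason is that an initial value of bounded norm can conceal the noise at almost all
frequencies up to the time $\{\log(1/\epsilon)/(2\pi\theta_2M_1M_2N)\}^{1/2}$, and no longer.

Several tools are borrowed. The splitting of grid data into independent aliasing classes is
used in \cite{HT}. Removing a sum of exponentials with a polynomial filter is Prony's idea.
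Its use for aliased samples of an evolution, and the associated Vandermonde systems, come
from dynamical sampling \cite{ADK,AK,Ta}. Our contrast is of Whittle type and is followed by
a one-step correction in the manner of Le Cam. We count sign patterns of polynomials by
Warren's theorem \cite{Wa}; related covering bounds are in \cite{ZK}.

Section \ref{sec2} defines the estimators and states the results. Section \ref{sec3} compares
them with \cite{TKU} in an example. Section \ref{sec4} contains the proofs.

\section{Main results}\label{sec2}
\subsection{Setting and notation}

True values carry an asterisk, and limits are taken as $N\to\infty$.

\begin{enumerate}
\item \textit{Eigenpairs.} Put $\kappa=\theta_1/\theta_2$, $\eta=\eta_1/\theta_2$ and
$\Gamma=-\theta_0/\theta_2+(\kappa^2+\eta^2)/4$. The eigenpairs of $A_\theta$ are
\[
e_l(y,z)=2\sin(\pi l_1y)\sin(\pi l_2z)\ee^{-(\kappa y+\eta z)/2},\qquad
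\lambda_l=\theta_2(\pi^2|l|^2+\Gamma),\qquad l\in\mathbb N^2 .
\]
The $e_l$ form an orthonormal basis for the weight $\ee^{\kappa y+\eta z}$, and $\|\cdot\|$ is
the corresponding norm. As in \cite{TKU}, we assume $\lambda_{1,1}>0$.

\item \textit{Noise.} We have $W^Q_t=\sum_l\mu_l^{-\alpha/2}e_lw_l(t)$, where
$\mu_l=\pi^2|l|^2+\mu_0$ and the $w_l$ are independent Brownian motions. The parameters
$\alpha>0$ and $\mu_0>-2\pi^2$ are unknown.

\item \textit{Coordinate processes.} The mild solution is $X_t=\sum_lx_l(t)e_l$ with
$\dd x_l=-\lambda_lx_l\,\dd t+\epsilon\mu_l^{-\alpha/2}\dd w_l$.
We extend $e_l$ and $x_l$ to negative indices as odd functions of $l_1$ and of $l_2$.

\item \textit{Observations.} The data are $X_{t_i}(y_{j_1},z_{j_2})$ for
$t_i=i\Delta=i/N$, $y_{j_1}=j_1/M_1$ and $z_{j_2}=j_2/M_2$, where $0\le i\le N$ and
$0\le j_a\le M_a$. Our estimators do not use $i=0$. The design satisfies
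\begin{description}
\item[{[D]}] $M_1\asymp M_2$, $\log M_1=o(N)$, and $\sqrt N/M_a\to r_a\in[0,\infty)$ for $a=1,2$.
\end{description}
We call the grid \emph{balanced} if $r_1,r_2>0$.

\item \textit{Aliasing classes.} Let $\KK=\{1,\dots,M_1-1\}\times\{1,\dots,M_2-1\}$, and let
$\mathsf O$ be the orthogonal matrix with entries
$\mathsf O_{kj}=2(M_1M_2)^{-1/2}\sin(\pi k_1y_{j_1})\sin(\pi k_2z_{j_2})$, $k,j\in\KK$. Define
\[
U(i;\kappa,\eta)=(M_1M_2)^{-1/2}\,\mathsf O
\Bigl(\ee^{\{\kappa(y_{j_1}-1/2)+\eta(z_{j_2}-1/2)\}/2}X_{t_i}(y_{j_1},z_{j_2})\Bigr)_{j\in\KK}.
\]
Discrete orthogonality of the sines gives
\begin{equation}\label{alias}
U_k(i;\kappa^*,\eta^*)=\ee^{-(\kappa^*+\eta^*)/4}\sum_{l\in\mathcal C_k}x_l(t_i),\qquad
\mathcal C_k=k+(2M_1\mathbb Z\times2M_2\mathbb Z).
\end{equation}
Distinct points of $\bigcup_k\mathcal C_k$ have distinct $(|l_1|,|l_2|)$, so all the processes
in these sums are independent. We list $\mathcal C_k$ as $l_{k,1}=k,l_{k,2},\dots$ in order of
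non-decreasing norm.

\item \textit{Frequency band.} Put $\xi_l=\pi\sqrt\Delta\,l$ and
$\mathcal B_0=(0,\pi/r_1)\times(0,\pi/r_2)$, with $\pi/0=\infty$. Fix $b\in(0,1)$ such that
$\mathcal B_b=\{\xi\in\mathcal B_0:b\le|\xi|\le1/b\}$ has positive area. Let
$\KK_b=\{k\in\KK:b\le|\xi_k|\le1/b\}$ and $m=\#\KK_b$, so that $m\sim N|\mathcal B_b|/\pi^2$.
We write $\Pi$ for restriction from $\KK$ to $\KK_b$.
\end{enumerate}

\subsection{Estimation of the diffusive and advective parameters}

Let $\beta=(\theta_2,\alpha,\gamma,\nu)$ and $\vartheta=(\kappa,\eta,\beta)$. The two auxiliary
coordinates have the true values $\gamma^*=\theta_2^*\Gamma^*\Delta$ and $\nu^*=\mu_0^*\Delta$.
Estimating them avoids a bias of order $1/N$. The parameter space $\Xi\subset\mathbb R^6$ is a
compact box with $(\kappa^*,\eta^*,\theta_2^*,\alpha^*,0,0)$ in its interior, on which
$\theta_2>0$, $\alpha>0$, $|\gamma|\le\theta_2b^2/2$ and $|\nu|\le b^2/2$. Define
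\begin{gather*}
\rho(\xi)=\ee^{-\theta_2|\xi|^2-\gamma},\qquad
s(\xi)=(|\xi|^2+\nu)^{-\alpha}\frac{1-\rho(\xi)^2}{2(\theta_2|\xi|^2+\gamma)},\\
f_N(\xi,\omega;\beta)=\sum_{\xi'\in\xi+\Lambda_N}
\frac{s(\xi')}{(1-\rho(\xi')\omega)(1-\rho(\xi')/\omega)},\qquad
\Lambda_N=2\pi\sqrt\Delta\,(M_1\mathbb Z\times M_2\mathbb Z).
\end{gather*}
On the unit circle $\mathbb T$, the function $f_N(\xi_k,\cdot\,;\beta^*)$ is proportional to
the spectral density of the stationary version of \eqref{alias}. We define $f$ in the same way
with the lattice $2\pi(r_1^{-1}\mathbb Z\times r_2^{-1}\mathbb Z)$, or with $\{0\}$ if
$r_1=r_2=0$.

\paragraph{Filters.}
Write $\log f_N(\xi_k,\omega;\beta)=\sum_{u\in\mathbb Z}c_{k,u}\omega^u$ and
$\bar c(\beta)=m^{-1}\sum_{k\in\KK_b}c_{k,0}$. Fix $\tau\in(0,1)$ and put
\[
J=\lceil\tau N\rceil,\qquad J'=\lceil(\log N)^2\rceil,\qquad I=J+J',\qquad d=m(N-I).
\]
For $k\in\KK_b$ let
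\[
P_k(\omega;\beta)=\prod_{j=1}^J\bigl(1-\rho(\xi_{l_{k,j}})\omega\bigr),\qquad
\Phi_k(\omega;\beta)=\exp\Bigl(-\frac{c_{k,0}-\bar c}2-\sum_{u\ge1}c_{k,u}\omega^u\Bigr).
\]
The filter $P_k$ annihilates the $J$ slowest exponentials in the class, and $\Phi_k$ whitens
the noise. Let $F_k$ be the Taylor polynomial of degree $J'$ of $\Phi_k/P_k$, and let
$P,\Phi,F$ be the diagonal matrices with these entries. With $B$ the backward shift in $i$, set
\[
\mathbf v(\vartheta)=\bigl(P(B;\beta)\Pi U(i;\kappa,\eta)\bigr)_{J<i\le N},\qquad
\mathbf w(\vartheta)=\bigl(F(B;\beta)\mathbf v(\vartheta)(i)\bigr)_{I<i\le N}\in\mathbb R^d .
\]

\paragraph{Estimator.}
Let $\widetilde\vartheta$ be a measurable minimizer over $\Xi$ of the contrast function
\[
\mathcal U(\vartheta)=|\mathbf w(\vartheta)|^2+\Delta^2|\mathbf v(\vartheta)|^2 .
\]
Its behaviour depends on $X_0$, and one correction step removes this dependence. Let
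\[
T_1=\tfrac12\Pi\mathsf O\diag(y_{j_1}-\tfrac12)\mathsf O^\TT\Pi^\TT,\qquad
T_2=\tfrac12\Pi\mathsf O\diag(z_{j_2}-\tfrac12)\mathsf O^\TT\Pi^\TT .
\]
Put $\Psi_q=\Phi T_q\Phi^{-1}$ for $q=1,2$ and $\Psi_q=(\pd_{\vartheta_q}\Phi)\Phi^{-1}$ for
$q=3,\dots,6$. Let $C_q(\beta)$ be the $d\times d$ block lower triangular matrix whose
$(i,i')$ block is the coefficient of $\omega^{i-i'}$ in $\Psi_q(\omega;\beta)$. Define
\[
\mathcal S_q(\vartheta)=\frac{\mathbf w(\vartheta)^\TT C_q(\beta)\mathbf w(\vartheta)}
{|\mathbf w(\vartheta)|^2},\qquad
\mathcal I_N(\beta)_{qq'}=\frac1d\tr\bigl\{C_q(C_{q'}+C_{q'}^\TT)\bigr\},
\]
\[
\widehat\vartheta=\widetilde\vartheta-\mathcal I_N(\widetilde\beta)^{-1}
\mathcal S(\widetilde\vartheta),\qquad
\widehat\theta_1=\widehat\kappa\widehat\theta_2,\qquad
\widehat\eta_1=\widehat\eta\widehat\theta_2 .
\]
Here and below, an estimator is given an arbitrary value where its formula is undefined.

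Let $g=(g_1,\dots,g_4)=\pd_\beta\log f(\xi,\omega;\beta)$ at $\beta=(\theta_2^*,\alpha^*,0,0)$.
We write $\mathsf E_b$ and $\mathsf{Cov}_b$ for the mean and covariance when $(\xi,\omega)$ is
uniform on $\mathcal B_b\times\mathbb T$. The matrix $\mathcal J_b=\frac12\mathsf{Cov}_b(g)$ is
positive definite by Lemma \ref{lem-id}, and we put $v_b=(\mathcal J_b^{-1})_{11}$.
The balance condition is
\begin{description}
\item[{[B]$_\tau$}]
$\displaystyle\limsup_{N\to\infty}\frac{\log(1+\|X_0\|/\epsilon)}{M_1M_2N}<2\pi\theta_2^*\tau^2$.
\end{description}

\begin{thm}\label{th1}
Let $\alpha^*>0$, and let $X_0\in L^2(D)$ and $\epsilon>0$ be allowed to depend on $N$.
Under [D] and [B]$_\tau$,
\[
\sqrt{(1-\tau)mN}\,(\widehat\vartheta-\vartheta^*)\dto
\mathcal N\bigl(0,\diag(24,24,\mathcal J_b^{-1})\bigr).
\]
In particular, with $\mathbf a=(\kappa^*,\eta^*,1)^\TT$,
\[
\sqrt{(1-\tau)mN}
\begin{pmatrix}\widehat\theta_1-\theta_1^*\\ \widehat\eta_1-\eta_1^*\\
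\widehat\theta_2-\theta_2^*\end{pmatrix}
\dto\mathcal N\bigl(0,\ 24(\theta_2^*)^2\diag(1,1,0)+v_b\,\mathbf a\mathbf a^\TT\bigr).
\]
The same holds along convergent sequences of true values, with their limit used in the choice
of $\Xi$, in [B]$_\tau$ and in the covariance.
\end{thm}

\begin{rmk}
\begin{enumerate}
\item[(i)] If $\|X_0\|$ is bounded, \eqref{newB} implies [B]$_\tau$ for some $\tau<1$. If also
$\log(1/\epsilon)=o(M_1M_2N)$, which covers \eqref{oldB}, then every $\tau$ is admissible.
Apart from the choice of $\tau$, the estimator does not use $\epsilon$.
\item[(ii)] The rate is $\sqrt{mN}\asymp N$. So the last two terms of \eqref{oldR}, and the
factor $\log N$ in \cite{TKU26}, can all be avoided.
\item[(iii)] The observation scheme is that of \cite{TKU}, which also needs
$M_a\gtrsim\sqrt N$. The other parts of [D] are regularity conditions not imposed there.
We use the whole grid, whereas Theorem 2.1 of \cite{TKU} uses an interior subgrid.
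\end{enumerate}
\end{rmk}

\subsection{Sharpness of the balance condition}

In this subsection the grid is balanced, so that $M_1M_2N\asymp N^2$. Suppose that
$\epsilon\in(0,1)$ and
\[
\frac{\log(1/\epsilon)}{M_1M_2N}\to\ell\in[0,\infty],\qquad\text{and put}\qquad
\tau_*=1\wedge\sqrt{\frac{\ell}{2\pi\theta_2^*}} .
\]
Fix $\alpha_0>0$, as large as desired, and call $X_0$ \emph{admissible} if
$\|A_\theta^{(1+\alpha_0)/2}X_0\|\le1$. Let $\mathcal P_N$ be the set of laws of the data with
admissible $X_0$, with $\mu_0=\mu_0^*$, and with parameters $\theta,\alpha$ and noise level
$\epsilon'$ such that
\[
|\theta-\theta^*|\vee|\alpha-\alpha^*|\vee|\epsilon'/\epsilon-1|\le N^{-1/2}.
\]
Let $\mathcal P_N^0$ be the subset where $\alpha=\alpha^*$ and $\epsilon'=\epsilon$ are known,
as in \cite{TKU}. With $T$ ranging over all estimators, define
\[
\mathsf R_N(H)=\inf_T\sup_{\mathcal P_N}\EE\bigl[M_1M_2N(T-\theta_2)^2\wedge H\bigr],\qquad
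\mathcal J_*=\frac12\min_{a,c\in\mathbb R}\mathsf E_0\bigl[(g_1+ag_2+c)^2\bigr].
\]
Lemma \ref{lem-b} shows that $0<\mathcal J_*<\infty$.

\begin{thm}\label{th2}
Assume [D] with $r_1,r_2>0$.
\begin{enumerate}
\item[(1)] If $\ell<2\pi\theta_2^*$, then
\[
\lim_{H\to\infty}\liminf_{N\to\infty}\mathsf R_N(H)
=\lim_{H\to\infty}\limsup_{N\to\infty}\mathsf R_N(H)=\frac1{(1-\tau_*)\mathcal J_*}.
\]
The estimator $\widehat\theta_2$ approaches this value as $\tau\downarrow\tau_*$ and $b\downarrow0$.
\item[(2)] If $\ell\ge2\pi\theta_2^*$, then for every $H>0$,
\[
\inf_T\sup_{\mathcal P_N^0}\PP\bigl(N|T-\theta_2|>H\bigr)\to1 .
\]
\item[(3)] Suppose that $\log(1/\epsilon)\ge N^{2+\delta}$ for some $\delta>0$. For any two
values of $\theta$ and any tests between them, the sum of the two error probabilities, each
maximized over admissible $X_0$, has lower limit at least $1$. Hence no coordinate of $\theta$
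can be estimated consistently, uniformly in $X_0$.
\end{enumerate}
\end{thm}

\begin{rmk}
Neither the threshold nor the constant depends on $\alpha_0$, so smoothness of the initial
value does not help. The lower bounds concern the worst case over a ball of initial values.
We do not claim that \eqref{newB} is necessary for one fixed $X_0$, nor any optimality for
$r_1=r_2=0$. The exact rate between the regimes (1) and (3) is left open.
\end{rmk}

\subsection{Estimation of the reaction parameter}

Now let $X_0\in L^2(D)$ be fixed. As in \cite{TKU}, fix $\fl\in\mathbb N^2$ with
$x_\fl(0)\ne0$, and thin the times to $\widetilde t_i=i\Delta_n$, where
$\Delta_n=\lfloor N/n\rfloor/N$. We assume
\begin{description}
\item[{[C]}] $n\le N$, $n\to\infty$, $n\Delta_n\to1$ and $n=o(M_1^{1+\alpha^*})$.
\end{description}
The choice $n=\lfloor\sqrt N\rfloor$ always satisfies [C]. Define
\[
\widehat x_i=\frac2{M_1M_2}\sum_{j\in\KK}X_{\widetilde t_i}(y_{j_1},z_{j_2})
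\sin(\pi\fl_1y_{j_1})\sin(\pi\fl_2z_{j_2})\,
\ee^{(\widehat\kappa y_{j_1}+\widehat\eta z_{j_2})/2}.
\]
Let $\sum_i$ run over the $n'$ indices $\lceil\sqrt n\rceil<i\le n$. Put
$\widehat\varrho=\sum_i\widehat x_i\widehat x_{i-1}/\sum_i\widehat x_{i-1}^2$ and
\begin{align*}
\widehat\theta_0&=\frac{\log\widehat\varrho}{\Delta_n}
+\widehat\theta_2\Bigl(\frac{\widehat\kappa^2+\widehat\eta^2}4+\pi^2|\fl|^2\Bigr),\\
\widehat\mu_0&=\Bigl(\frac1{\epsilon^2n'\Delta_n}
\sum_i(\widehat x_i-\widehat\varrho\,\widehat x_{i-1})^2\Bigr)^{-1/\widehat\alpha}-\pi^2|\fl|^2 .
\end{align*}

\begin{thm}\label{th3}
Assume [D], [B]$_\tau$, [C] and $\epsilon\to0$. Then
$\widehat\theta_0-\theta_0^*=O_\PP(\epsilon\vee N^{-1})$. If also $N\epsilon\to\infty$, then
\[
\begin{pmatrix}\epsilon^{-1}(\widehat\theta_0-\theta_0^*)\\
\sqrt n(\widehat\mu_0-\mu_0^*)\end{pmatrix}
\dto\mathcal N\Bigl(0,\diag\Bigl(
\frac{2\lambda_\fl^*}{(1-\ee^{-2\lambda_\fl^*})(\mu_\fl^*)^{\alpha^*}x_\fl(0)^2},\
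\frac{2(\mu_\fl^*)^2}{(\alpha^*)^2}\Bigr)\Bigr).
\]
\end{thm}

\begin{rmk}
The limit law is the one in Theorem 2.2 of \cite{TKU}. Conditions [C4] and [C5] there imply
$n=o(M_1)$ and $N\epsilon\to\infty$. They also require $\epsilon M_1/n\to\infty$, which is not
needed here.
\end{rmk}

\section{An example}\label{sec3}

Take $\theta_2^*=0.2$, $\alpha^*=1/2$ and $X_0=3e_{1,1}$, the values simulated in \cite{TKU}.
Let the grid be balanced and let $\epsilon=N^{-p}$ with $p>0$. The table gives the values of
$p$ that the theorems cover. It is derived from their hypotheses, and we report no simulations.

\begin{center}
\begin{tabular}{lcc}\hline
 & \cite{TKU} & Section \ref{sec2}\\ \hline
Consistency for $(\theta_1,\eta_1,\theta_2)$ & $p<7/4$ & all $p$\\
Rate $N$ for $(\theta_1,\eta_1,\theta_2)$ & $p<5/4$ & all $p$\\
Normal limit for $(\theta_1,\eta_1,\theta_2)$ & none & all $p$\\
Normal limit for $\theta_0$ & $p<1/2$ & $p<1$\\ \hline
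\end{tabular}
\end{center}

For $\epsilon=\exp(-\ell M_1M_2N)$, the threshold is $\ell=0.4\pi$. At $\ell=0.1\pi$ we have
$\tau_*=1/2$, and the minimax variance for $\theta_2$ is twice its value at $\ell=0$.

\section{Proofs}\label{sec4}

We write $|\cdot|$ for Euclidean norms, $\lb\cdot,\cdot\rb$ for Euclidean inner products and
$\|\cdot\|_{\rm HS}$ for the Hilbert--Schmidt norm. Constants do not depend on $N$, $k$ or
$\vartheta\in\Xi$, and $N$ is taken large. We use three classical results.
\begin{enumerate}
\item \textit{Sign patterns} (\cite{Wa}, in the form given in \cite{GJ}). A list of $n_1\ge v$
real polynomials of degree at most $n_2$ in $v$ variables takes at most $(8\ee n_1n_2/v)^v$
sign patterns in $\{-,0,+\}^{n_1}$.
\item \textit{Divisor bounds} \cite{HW}. A positive integer $u$ has $u^{o(1)}$ divisors and at
most $u^{o(1)}$ representations as a sum of two squares.
\item \textit{The van Trees inequality} \cite{GL}. If a regular model indexed by $h\in[-H,H]$
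has Fisher information at most $\mathcal F$, then every estimator of $h$ has mean squared error
at least $(\mathcal F+\pi^2/H^2)^{-1}$ under the prior density $H^{-1}\cos^2(\pi h/2H)$.
\end{enumerate}

The constant $2\pi\theta_2$ comes from a lattice point count. The $2M_1\times2M_2$ rectangles
centred at the points of $\mathcal C_k$ tile the plane. Comparing their total area with that
of discs gives
\begin{equation}\label{weyl}
\Bigl|\,|l_{k,j}|-\sqrt{4M_1M_2j/\pi}\,\Bigr|\le\sqrt{M_1^2+M_2^2}.
\end{equation}
Hence, for fixed $t>0$ and any $0\le j_0=o(N)$, uniformly in $k\in\KK$,
\begin{equation}\label{weyl2}
\Delta\sum_{j=1}^{\lceil tN\rceil}\lambda_{l_{k,j+j_0}}=(2\pi\theta_2t^2+o(1))M_1M_2N .
\end{equation}

\subsection{Proof of Theorem \ref{th1}}

The lemmas are collected in Section \ref{aux}. Note that $d\asymp N^2$, and put $L=\log M_1$.
Call a deterministic family of operators indexed by $\vartheta\in\Xi$ \emph{regular} if it is
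smooth and each derivative, including that of order zero, is bounded in operator norm
uniformly in $\vartheta$ and $N$. We have $U(i;\kappa,\eta)=D_\vartheta U(i;\kappa^*,\eta^*)$, where
\[
D_\vartheta=\mathsf O\diag\bigl(\ee^{\{(\kappa-\kappa^*)(y_{j_1}-1/2)
+(\eta-\eta^*)(z_{j_2}-1/2)\}/2}\bigr)\mathsf O^\TT .
\]
Let $E:\ell^2(\KK_b\times\mathbb Z)\to\mathbb R^d$ be restriction to $I<i\le N$, and define
\[
H_\vartheta=E\,\Phi(B;\beta)\,\Pi D_\vartheta\Pi^\TT\,\Phi(B;\beta^*)^{-1},\qquad
\sigma^2=\epsilon^2\Delta^{1+\alpha^*}\ee^{\bar c(\beta^*)-(\kappa^*+\eta^*)/2}.
\]
Then $H_{\vartheta^*}=E$. The family $D_\vartheta$ is regular, and by Lemma \ref{lem-an} so are
$P(B)$, $F(B)$, $H_\vartheta$ and $C_q$.

\begin{prop}\label{prop1}
There are an array $Z$ of independent standard normal variables indexed by
$\KK_b\times\mathbb Z$, and a family $(\mathbf p_\vartheta)$ independent of $Z$, such that
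\[
\mathbf v(\vartheta)/\sigma=\mathbf p_\vartheta+\mathbf r'_\vartheta,\qquad
\mathbf w(\vartheta)/\sigma=H_\vartheta Z+\mathbf q_\vartheta+\mathbf r_\vartheta,\qquad
\mathbf q_\vartheta=F(B;\beta)\mathbf p_\vartheta,
\]
and the following hold.
\begin{enumerate}
\item[(1)] $\sup_\vartheta|\mathbf r'_\vartheta|=O_\PP(N)$ and
$\sup_\vartheta|\mathbf r_\vartheta|=O_\PP(N^{-2})$.
\item[(2)] $|\mathbf p_{\vartheta^*}|=O(N^{-2})$.
\item[(3)] For every realization, the set
$\{\mathbf p_\vartheta/|\mathbf p_\vartheta|:\vartheta\in\Xi,\ \mathbf p_\vartheta\ne0\}$
has an $N^{-3}$-net with at most $\ee^{CL}$ points.
\end{enumerate}
\end{prop}

The bound in (3) does not depend on $\|X_0\|/\epsilon$. This is what allows an exponentially
small $\epsilon$. Put $\chi_\vartheta=|\mathbf q_\vartheta|+\Delta|\mathbf p_\vartheta|$.

\begin{prop}\label{prop2}
Let $G_\vartheta$ be a regular family of $d\times d$ matrices.
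\begin{enumerate}
\item[(1)] The function $\mathcal Q(\vartheta)=\lb H_\vartheta Z,G_\vartheta H_\vartheta Z\rb
-\tr(G_\vartheta H_\vartheta H_\vartheta^\TT)$ satisfies
$\sup_\vartheta(|\mathcal Q|+|\pd\mathcal Q|)=O_\PP(N)$.
\item[(2)] $|\lb\mathbf q_\vartheta,G_\vartheta H_\vartheta Z\rb|\le O_\PP(\sqrt L)\chi_\vartheta$
uniformly in $\vartheta$.
\item[(3)] $\tr(H_\vartheta H_\vartheta^\TT)-d\ge cN^2|\vartheta-\vartheta^*|^2$ for some $c>0$.
\item[(4)] $\mathcal I_N(\beta^*)\to\mathcal I=\diag(1/24,1/24,\mathcal J_b)$.
\end{enumerate}
\end{prop}

We first deduce the theorem from these two propositions.

\paragraph{Step 1: the initial estimator.}
Apply Proposition \ref{prop2} with $G_\vartheta$ the identity. In particular
$\sup_\vartheta|H_\vartheta Z|=O_\PP(N)$. Expand the squares in $\mathcal U$ and use
$|\mathbf p+\mathbf r'|^2\ge|\mathbf p|^2/2-|\mathbf r'|^2$. Uniformly in $\vartheta$, we get
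\begin{align*}
\sigma^{-2}\mathcal U(\vartheta)&\ge|H_\vartheta Z|^2+\tfrac14\chi_\vartheta^2
-O_\PP(\sqrt L)\chi_\vartheta-O_\PP(1),\\
|H_\vartheta Z|^2&\ge|EZ|^2+cN^2|\vartheta-\vartheta^*|^2-O_\PP(N)|\vartheta-\vartheta^*| .
\end{align*}
Proposition \ref{prop1}(1),(2) gives $\sigma^{-2}\mathcal U(\vartheta^*)=|EZ|^2+O_\PP(1)$.
Since $\mathcal U(\widetilde\vartheta)\le\mathcal U(\vartheta^*)$, it follows that
\begin{equation}\label{step1}
N^2|\widetilde\vartheta-\vartheta^*|^2+\chi_{\widetilde\vartheta}^2=O_\PP(L).
\end{equation}

\paragraph{Step 2: the correction.}
Apply Proposition \ref{prop2}(2) to $G_\vartheta+G_\vartheta^\TT$. With \eqref{step1}, this
shows that for every regular family,
\begin{equation}\label{nosignal}
\sigma^{-2}\lb\mathbf w(\widetilde\vartheta),G_{\widetilde\vartheta}\mathbf w(\widetilde\vartheta)\rb
=\lb H_{\widetilde\vartheta}Z,G_{\widetilde\vartheta}H_{\widetilde\vartheta}Z\rb+O_\PP(L).
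\end{equation}
The matrices $T_1,T_2$ have zero diagonal by \eqref{T} below, and $\sum_k\log\Phi_k(0;\beta)=0$.
Hence $\tr C_q(\beta)=0$ for all $\beta$. Differentiating $H_\vartheta$ gives
$(\pd_{\vartheta_q}H_\vartheta)E^\TT=C_q(\beta^*)$ at $\vartheta^*$. So the function
$\vartheta\mapsto\tr(C_q(\beta)H_\vartheta H_\vartheta^\TT)$ vanishes at $\vartheta^*$, its
gradient there is the $q$-th row of $d\,\mathcal I_N(\beta^*)$, and its second derivatives are
$O(d)$.

Put $\mathcal Z_q=\lb EZ,C_q(\beta^*)EZ\rb$. By \eqref{step1}, \eqref{nosignal} and
Proposition \ref{prop2}(1),
\begin{align*}
\sigma^{-2}\lb\mathbf w(\widetilde\vartheta),C_q(\widetilde\beta)\mathbf w(\widetilde\vartheta)\rb
&=\mathcal Z_q+d\,\{\mathcal I_N(\beta^*)(\widetilde\vartheta-\vartheta^*)\}_q+O_\PP(L),\\
\sigma^{-2}|\mathbf w(\widetilde\vartheta)|^2&=d\,\{1+O_\PP(\sqrt L/N)\}.
\end{align*}
The first right-hand side is $O_\PP(N\sqrt L)$. The map $\mathcal I_N$ is uniformly Lipschitz,
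and $\mathcal I_N(\beta^*)$ has an invertible limit. Therefore
\[
\sqrt d\,(\widehat\vartheta-\vartheta^*)=-\mathcal I_N(\beta^*)^{-1}d^{-1/2}\mathcal Z+O_\PP(L/N),
\]
and $L/N\to0$ by [D].

The vector $\mathcal Z$ is centred with covariance $d\,\mathcal I_N(\beta^*)$. After
diagonalization, each linear combination of its entries is a sum of $d$ independent centred
$\chi^2_1$ variables with bounded weights. Lyapunov's theorem gives
$d^{-1/2}\mathcal Z\dto\mathcal N(0,\mathcal I)$. Since $d\sim(1-\tau)mN$, the first assertion
follows, and the second follows by the delta method. All the bounds are locally uniform in the
true values, which gives the last assertion. \qed

\subsubsection{Proofs of Propositions \ref{prop1} and \ref{prop2}}

\begin{proof}[\bf Proof of Proposition \ref{prop1}]
Write $U(i;\kappa^*,\eta^*)/\sigma=\Pi^\TT Y(i)+S(i)$. Here $Y$ is the centred part of the
classes in $\KK_b$, and $S$ is the mean plus the centred part of all other classes. Thus $Y$
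and $S$ are independent.

By \eqref{alias}, $Y_k$ is a sum over $l\in\mathcal C_k$ of independent first order
autoregressions started at zero. Their coefficients are $\rho(\xi_l)\le\rho_0<1$, and their
innovation variances are $\ee^{-\bar c}s(\xi_l)$, all evaluated at $\beta^*$. Extend the
innovations independently to $i\le0$, and let $\bar Y$ be the stationary version. Then
\[
\EE|\bar Y(i)|^2\le Cm,\qquad \EE|Y(i)-\bar Y(i)|^2\le Cm\rho_0^{2i}.
\]
Since $|\Phi_k|^2f_N(\xi_k,\cdot)=\ee^{\bar c}$ on $\mathbb T$, the array
$Z=\Phi(B;\beta^*)\bar Y$ has independent standard normal entries. We set
$\mathbf p_\vartheta=P(B;\beta)\Pi D_\vartheta S$.

(1) Let $D'=\Pi D_\vartheta\Pi^\TT$. The remainders are
\[
\mathbf r'_\vartheta=P(B)D'Y,\qquad
\mathbf r_\vartheta=(FP-\Phi)(B)D'\bar Y+(FP)(B)D'(Y-\bar Y).
\]
The first is at most $C(\sum_{i\le N}|Y(i)|^2)^{1/2}=O_\PP(N)$. For the second, Lemma
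\ref{lem-an} gives
\[
\sup_\vartheta|\mathbf r_\vartheta(i)|\le C\sum_{u\ge0}R^{-J'-u}|\bar Y(i-u)|
+C\sum_{u=0}^IR^{-u}|(Y-\bar Y)(i-u)|
\]
with $R>1$. Since $J'\ge(\log N)^2$ and $i>\tau N$, the expectation of this bound is smaller
than any power of $1/N$.

(2) The vector $\mathbf p_{\vartheta^*}$ involves only the mean of the classes in $\KK_b$.
Fix such a class and write $\rho_j=\exp(-\lambda^*_{l_{k,j}}\Delta)$. The filter
$P_k(B;\beta^*)$ sends the sequence $\rho_j^i$ to
$\rho_j^{i-J}\prod_{j'\le J}(\rho_j-\rho_{j'})$. This vanishes for $j\le J$. For $j>J$ and $i>J$,
its modulus is at most $\rho_j\prod_{j'\le J}\rho_{j'}$, because $0<\rho_j\le\rho_{j'}$.
By the Cauchy--Schwarz inequality, $\sum_j\rho_j^2\le C$ and \eqref{weyl2},
\[
|\mathbf p_{\vartheta^*}|\le N^C\frac{\|X_0\|}\epsilon
\exp\{-(2\pi\theta_2^*\tau^2+o(1))M_1M_2N\}.
\]
This is exponentially small under [B]$_\tau$.

(3) Fix $S$. Up to a common positive factor, the coordinates $p_j$ of $\mathbf p_\vartheta$ are
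polynomials in the four variables
\[
\ee^{\kappa/(2M_1)},\qquad \ee^{\eta/(2M_2)},\qquad \ee^{-\theta_2\pi^2\Delta},\qquad \ee^{-\gamma},
\]
because each $|l|^2$ is an integer. Their degrees are at most
$M_1+M_2+J+\max_k\sum_{j\le J}|l_{k,j}|^2\le\ee^{CL}$. Consider the polynomials $p_j$ and
$p_j^2-(uN^{-5})^2\sum_{j'}p_{j'}^2$, for all $j$ and $u=0,\dots,N^5$. There are $O(N^7)$ of
them, so they take at most $\ee^{CL}$ sign patterns. If two parameter values give the same
pattern, their unit vectors differ by at most $N^{-5}$ in each of $O(N^2)$ coordinates.
One unit vector from each pattern therefore gives the net.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop2}]
(1) Each derivative of $\mathcal Q$ is a centred quadratic form in $Z$ whose operator has rank
$O(d)$ and bounded norm. Its variance is thus $O(d)$. The Sobolev embedding
$W^{5,2}(\Xi)\subset C^1(\Xi)$ gives the claim. The same embedding shows that
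$G_\vartheta H_\vartheta Z$ and its first derivatives are $O_\PP(N)$ uniformly in $\vartheta$.

(2) Condition on $(\mathbf p_\vartheta)$. Let $\mathbf u'$ run over the net in Proposition
\ref{prop1}(3), and let $\vartheta'$ run over an $N^{-3}$-net of $\Xi$ with $O(N^{18})$ points.
The variable $\lb F(B;\beta')\mathbf u',G_{\vartheta'}H_{\vartheta'}Z\rb$ is centred normal with
standard deviation at most $C|F(B;\beta')\mathbf u'|$. There are at most $\ee^{CL}$ pairs. So,
with probability tending to one, all these variables are bounded by
$C\sqrt L\,|F(B;\beta')\mathbf u'|$.

Now let $\mathbf u=\mathbf p_\vartheta/|\mathbf p_\vartheta|$, and move $(\vartheta,\mathbf u)$
to a nearest pair. This changes $F(B;\beta)\mathbf u$ by $O(N^{-3})$ and the inner product by
$O_\PP(N^{-2})$. Hence
\[
|\lb F(B;\beta)\mathbf u,G_\vartheta H_\vartheta Z\rb|
\le O_\PP(\sqrt L)\{|F(B;\beta)\mathbf u|+N^{-2}\}.
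\]
Multiplying by $|\mathbf p_\vartheta|$ gives the claim.

(3) Keep only the terms of $\|H_\vartheta\|_{\rm HS}^2$ that are diagonal in $k$. By Parseval's
identity, with $\int_{\mathbb T}$ the normalized integral,
\[
\tr(H_\vartheta H_\vartheta^\TT)\ge(N-I)\sum_{k\in\KK_b}(D_\vartheta)_{kk}^2
\int_{\mathbb T}\ee^{\psi_k},\qquad
\psi_k=\log\Bigl|\frac{\Phi_k(\cdot\,;\beta)}{\Phi_k(\cdot\,;\beta^*)}\Bigr|^2 .
\]
By the symmetry $y\mapsto1-y$, the entry $(D_\vartheta)_{kk}$ is the product of
\[
\sum_{j_1=1}^{M_1-1}\frac2{M_1}\sin^2(\pi k_1y_{j_1})\cosh\frac{(\kappa-\kappa^*)(y_{j_1}-1/2)}2
\]
and the analogous sum for $\eta$. The weights add up to one. Those with
$|y_{j_1}-1/2|\le1/8$ add up to at most $3/4$. Thus
$(D_\vartheta)_{kk}\ge1+c(\kappa-\kappa^*)^2+c(\eta-\eta^*)^2$.

The function $\psi$ equals $\log f_N(\cdot\,;\beta^*)-\log f_N(\cdot\,;\beta)$ minus its average
over $\KK_b\times\mathbb T$. It is bounded, so $\ee^\psi\ge1+\psi+c\psi^2$. By Lemma
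\ref{lem-id}, the average of $\ee^\psi$ is at least $1+c|\beta-\beta^*|^2$. The two bounds
together prove (3).

(4) As sets of pairs $(k,k')$, the supports of $\Psi_1$, of $\Psi_2$ and of the diagonal
matrices $\Psi_3,\dots,\Psi_6$ are symmetric and disjoint. Hence $\mathcal I_N$ is block
diagonal. Write $v^{\otimes2}=vv^\TT$. The $\beta$-block equals
\[
\frac1m\sum_{k\in\KK_b}\Bigl\{\frac12(\pd_\beta c_{k,0}-\pd_\beta\bar c)^{\otimes2}
+\sum_{u\ge1}\Bigl(1-\frac u{N-I}\Bigr)_+(\pd_\beta c_{k,u})^{\otimes2}\Bigr\}.
\]
This tends to $\mathcal J_b$ by Lemma \ref{lem-an}, Parseval's identity and $c_{k,u}=c_{k,-u}$.

Summing the trigonometric series that defines $T_1$ gives
\begin{equation}\label{T}
(T_1)_{kk'}=-\frac{\mathbf 1_{\{k_2=k_2',\ k_1-k_1'\text{ odd}\}}}{4M_1^2}
\Bigl\{\sin^{-2}\frac{\pi(k_1-k_1')}{2M_1}-\sin^{-2}\frac{\pi(k_1+k_1')}{2M_1}\Bigr\}.
\end{equation}
The second term in braces is smaller than the first, so $|(T_1)_{kk'}|\le(k_1-k_1')^{-2}/4$.
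For fixed $k-k'$, equicontinuity gives $\Phi_k/\Phi_{k'}\to1$ uniformly on $\mathbb T$. Dominated
convergence then yields $\int_{\mathbb T}\|\Psi_1-T_1\|_{\rm HS}^2=o(m)$, and so
$(\mathcal I_N)_{11}=2\|T_1\|_{\rm HS}^2/m+o(1)$.

Fix an odd $u$. For all but $o(m)$ points $k\in\KK_b$, the point $k'=k+(u,0)$ lies in $\KK_b$
and \eqref{T} is $-(\pi u)^{-2}+o(1)$. Therefore
\[
(\mathcal I_N)_{11}\to2\sum_{u\in\mathbb Z,\ u\text{ odd}}(\pi u)^{-4}=\frac1{24}.
\]
The same argument applies to $(\mathcal I_N)_{22}$.
\end{proof}

\subsubsection{Auxiliary results for the spectral density}\label{aux}

\begin{lem}\label{lem-an}
There is $R>1$ such that the following hold, uniformly in $\beta$, $N$ and frequencies in the band.
\begin{enumerate}
\item[(1)] The function $\log f_N$ and each of its $\beta$-derivatives are holomorphic and
bounded on $R^{-2}\le|\omega|\le R^2$. They are equicontinuous in $\xi$ and converge uniformly
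to $\log f$ and its derivatives.
\item[(2)] The functions $\Phi_k^{\pm1}$, $P_k^{\pm1}$, $F_k$ and each of their
$\beta$-derivatives have $u$-th Taylor coefficient $O(R^{-u})$. The $u$-th coefficient of
$F_kP_k-\Phi_k$ is $O(R^{-J'-u})$.
\end{enumerate}
\end{lem}

\begin{proof}
Every alias $\xi'$ of $\xi$ has $|\xi'|\ge|\xi|\ge b$. Hence
$\rho(\xi')\le\ee^{-c|\xi'|^2}\le\rho_0<1$, and each $\beta$-derivative of $s(\xi')$ is
$O(|\xi'|^{-2-c})$. The spacing of $\Lambda_N$ is bounded below. So the series for $f_N$ and for
its derivatives converge uniformly on $\rho_0^{1/2}\le|\omega|\le\rho_0^{-1/2}$, and we may pass
to the limit term by term. On $\mathbb T$ we have $f_N\ge s(\xi)/4\ge c$. By Cauchy's estimates,
$\operatorname{Re}f_N\ge c/2$ on a thinner annulus. This proves (1).

After decreasing $R$, the functions $\log\Phi_k$ and $\log P_k$ and their $\beta$-derivatives
are bounded on $|\omega|\le R^2$. Thus the coefficients of $\Phi_k^{\pm1}$, $P_k^{\pm1}$ and
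$\Phi_k/P_k$, and of their derivatives, are $O(R^{-2u})$. It follows that
$F_kP_k-\Phi_k=O(R^{-J'})$ on $|\omega|\le R$. Cauchy's estimates give (2).
\end{proof}

\begin{lem}\label{lem-id}
For each $\beta$ in the parameter space, the constant $1$ and the four components of
$\pd_\beta\log f$ are linearly independent on $\mathcal B_b\times\mathbb T$. For large $N$, the
variance of $\log f_N(\cdot\,;\beta)-\log f_N(\cdot\,;\beta')$ under the uniform law on
$\{\xi_k:k\in\KK_b\}\times\mathbb T$ is at least $c|\beta-\beta'|^2$.
\end{lem}

\begin{proof}
For $\xi\in\mathcal B_b$, the function $f$ is meromorphic on $|\omega|>\rho_0$. The point $\xi$
is strictly shorter than its aliases. So the pole of smallest modulus there is $1/\rho(\xi)$,
and only the term $\xi'=\xi$ contributes to it.

Suppose that $v\cdot\pd_\beta f=c_0f$ on $\mathcal B_b\times\mathbb T$. The identity extends in
$\omega$ by analytic continuation. The double pole at $1/\rho(\xi)$ must vanish, so
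$v_1|\xi|^2+v_3=0$ on $\mathcal B_b$ and $v_1=v_3=0$. The simple pole then gives
\[
-v_2\log(|\xi|^2+\nu)-\alpha v_4/(|\xi|^2+\nu)=c_0,
\]
so $v_2=v_4=c_0=0$. This is the first claim.

Next suppose that $f(\cdot\,;\beta)/f(\cdot\,;\beta')$ is constant. The location of the first
pole gives $(\theta_2,\gamma)=(\theta_2',\gamma')$. Its residue shows that
$(|\xi|^2+\nu)^{-\alpha}(|\xi|^2+\nu')^{\alpha'}$ is constant. Hence $\beta=\beta'$.

If the second claim failed, then along a subsequence there would be $\beta_N\ne\beta_N'$ for
which the variance is $o(|\beta_N-\beta_N'|^2)$. We may assume that both sequences converge,
and so does the direction of their difference. By Lemma \ref{lem-an}(1) we can pass to the
limit in the Riemann sums. Distinct limits contradict the preceding paragraph. Equal limits
contradict the first claim, after division by $|\beta_N-\beta_N'|^2$.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}

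Fix $a,c\in\mathbb R$ and $H>0$. For $|h|\le H$ put $\varsigma=h/\sqrt{M_1M_2N}$, and consider
the submodel
\begin{equation}\label{sub}
\theta_2=\theta_2^*+\varsigma,\qquad \alpha=\alpha^*+a\varsigma,\qquad
(\epsilon')^2\Delta^\alpha=\epsilon^2\Delta^{\alpha^*}\ee^{c\varsigma},
\end{equation}
in which $\kappa$, $\eta$, $\theta_2\Gamma$ and $\mu_0$ keep their true values. For admissible
$X_0$ and large $N$ it lies in $\mathcal P_N$, and in $\mathcal P_N^0$ if $a=c=0$.

\begin{prop}\label{prop3}
Let $t\in(0,\tau_*)$, or $t=0$. There are priors on admissible initial values, depending on
$h$, and centred Gaussian laws $(\mathbf G_h)_{|h|\le H}$ with the following properties,
uniformly in $h$.
\begin{enumerate}
\item[(1)] The law of the data in \eqref{sub}, averaged over the prior, is within $o(1)$ in
total variation of the image of $\mathbf G_h$ under a Markov kernel that does not depend on $h$.
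\item[(2)] The Fisher information of $(\mathbf G_h)$ is at most
$\frac12(1-t)\mathsf E_0[(g_1+ag_2+c)^2]+o(1)$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Theorem \ref{th2}(1)]
Choose $a,c$ attaining $\mathcal J_*$. Given $T$, let $\widehat h$ be the projection of
$\sqrt{M_1M_2N}(T-\theta_2^*)$ onto $[-H,H]$. Then
$(\widehat h-h)^2\le M_1M_2N(T-\theta_2)^2\wedge4H^2$. This loss is bounded, so Proposition
\ref{prop3} and the van Trees inequality give
\[
\liminf_N\mathsf R_N(4H^2)\ge\{(1-t)\mathcal J_*+\pi^2/H^2\}^{-1}.
\]
Let $H\to\infty$ and $t\uparrow\tau_*$, or take $t=0$ if $\tau_*=0$. This is the lower bound.

For $\tau\in(\tau_*,1)$, Theorem \ref{th1} applies along every sequence from $\mathcal P_N$.
Since $m/(M_1M_2)\to|\mathcal B_b|/|\mathcal B_0|$, the estimator $\widehat\theta_2$ gives
\[
\limsup_N\mathsf R_N(H)\le\frac{|\mathcal B_0|\,v_b}{|\mathcal B_b|(1-\tau)} .
\]
Let $\tau\downarrow\tau_*$ and $b\downarrow0$, and use Lemma \ref{lem-b}.
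\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}(2)]
Take $a=c=0$. Fix $q$ values of $h$, so far apart that the corresponding events
$\{N|T-\theta_2|\le H\}$ are disjoint. Apply Proposition \ref{prop3} on an interval that
contains them. The total variation distance between $\mathbf G_h$ and $\mathbf G_{h'}$ is at
most half the integral of the square root of the Fisher information. So the $q$ averaged laws
are within $C_{q,H}\sqrt{1-t}+o(1)$ of each other. One of the $q$ events then has probability at
most $1/q+C_{q,H}\sqrt{1-t}+o(1)$ under its own law. Let $t\uparrow1$ and then $q\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}(3)]
Fix $\theta$. By the divisor bounds, the first $\lceil N^{1+\delta/2}\rceil$ points of each
class have at least $N+1$ distinct norms. By \eqref{weyl}, any $N+1$ of these points satisfy
$\Delta\sum\lambda_l\le CN^{2+\delta/2}$.

Let $\zeta_{i,j}$, for $1\le i\le N$ and $j\in\KK$, be independent and uniform on $[-1,1]$.
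Apply Lemma \ref{lem-int} with $J=N+1$ in every class. It gives an $X_0$ for which the mean of
the data is $0$ at $i=0$ and $\epsilon N^4\zeta_{i,j}$ at $i\ge1$. This $X_0$ has polynomially
many modes, all of polynomial frequency. Its coefficients are at most
$\epsilon\exp(CN^{2+\delta/2})$, so it is admissible.

Given the noise, the data are uniform on a translate of a cube of side $2\epsilon N^4$ in
dimension $O(N^2)$. The total variation distance to the uniform law on the centred cube is at
most the $\ell^1$-norm of the translation divided by the side. Each noise value has mean
modulus $O(\epsilon)$, so the expected distance is $O(N^{-2})$. The centred cube does not
depend on $\theta$, and the assertion follows.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop3}}

Call $k\in\KK$ \emph{good} if at most $N^{3/4}$ pairs among $l_{k,1},\dots,l_{k,2N}$ have equal
norm, and \emph{bad} otherwise. Put $J_0=\lfloor tN\rfloor$. Let $U^0$ be the centred part of
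$U(\cdot\,;\kappa^*,\eta^*)$. We take for $\mathbf G_h$ the joint law of the $U^0_k(i)$, with
$J_0<i\le N$ for good $k$ and $1\le i\le N$ for bad $k$.

Let $\mathsf S$ be the $N\times N$ lower shift matrix. Put
$K_\rho=(\mathrm{Id}-\rho\mathsf S)^{-1}$ and $V_\rho=K_\rho K_\rho^\TT$. The covariance of
$(U_k^0(i))_{1\le i\le N}$ is $\epsilon^2\Delta^{1+\alpha^*}\ee^{-(\kappa^*+\eta^*)/2}\Sigma_k$, where
\begin{equation}\label{Sig}
\Sigma_k=\ee^{c\varsigma}\sum_{l\in\mathcal C_k}s(\xi_l)V_{\rho(\xi_l)}\ge c_1\mathrm{Id},
\qquad c_1>0 .
\end{equation}
The lower bound comes from the term $l=k$, since $V_\rho\ge\mathrm{Id}/4$ and $|\xi_k|\le C$.

\begin{proof}[Proof of (1)]
For $t=0$ take $X_0=0$. Otherwise fix $t'\in(t,\tau_*)$ and put $J_1=\lceil t'N\rceil$. In each
good class choose points with the $J_1$ smallest distinct norms. The $j$-th of these norms is
at most $|l_{k,j+\lceil N^{3/4}\rceil}|$. By \eqref{weyl2}, the chosen points satisfy
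\[
\Delta\sum\lambda_l\le(2\pi\theta_2^*t'^2+o(1))M_1M_2N .
\]

Let $\zeta_{k,i}$, for good $k$ and $1\le i\le J_0$, be independent and uniform on $[-1,1]$.
Lemma \ref{lem-int} gives an $X_0$, supported on the chosen modes, for which the mean of
$U_k(i)$ in each good class is
\[
0\quad(i=0),\qquad \epsilon N^4\zeta_{k,i}\quad(1\le i\le J_0),\qquad
O(\epsilon N^52^{-(J_1-J_0)})\quad(i>J_0).
\]
The bad classes have mean zero. The coefficients of $X_0$ are at most
\[
\epsilon\,(CN)^{CN}\exp\{(2\pi\theta_2^*t'^2+o(1))M_1M_2N\}\le\ee^{-c_2N^2}
\]
with $c_2>0$, because $2\pi\theta_2^*t'^2<\ell$. There are $O(N^2)$ modes, each with $|l|=O(N)$.
So $X_0$ is admissible, and we take its law as the prior.

Given $\zeta$, replace the mean at times $i>J_0$ by zero. By \eqref{Sig}, this changes the
Gaussian law of the data by at most $N^C2^{-(J_1-J_0)}=o(1)$ in total variation. Next, given
$U^0$, replace $\epsilon N^4\zeta_{k,i}+U_k^0(i)$ by $\epsilon N^4\zeta_{k,i}$ for good $k$ and
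$i\le J_0$. This translates a uniform law on a cube, at an expected cost of at most
$\sum_{k,i}\EE|U_k^0(i)|/(2\epsilon N^4)=O(N^{-2})$.

What remains is $\mathbf G_h$, together with independent variables whose law does not depend on
$h$. The data are a fixed linear image of $U$, so (1) follows.
\end{proof}

\begin{proof}[Proof of (2)]
A dot denotes differentiation in $\varsigma$. A centred Gaussian vector with covariance
$\Sigma$ has Fisher information $\frac12\tr\{(\Sigma^{-1}\dot\Sigma)^2\}$. We have
\[
\dot V_\rho=\dot\rho\,K_\rho\{\mathsf SK_\rho+(\mathsf SK_\rho)^\TT\}K_\rho^\TT,
\qquad\text{so}\qquad
\pm\dot V_\rho\le\frac{2|\dot\rho|}{1-\rho}V_\rho\le CV_\rho .
\]
The last step uses $|\dot\lambda_l|\le C\lambda_l$ and $x\ee^{-x}\le1-\ee^{-x}$. Also
$|\dot s(\xi_l)|\le C(1+|\log|\xi_l||)s(\xi_l)$, because $\mu_l\asymp|l|^2$. The terms $l\ne k$
of \eqref{Sig} contribute a matrix of bounded norm to $\dot\Sigma_k$. With the lower bound in
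\eqref{Sig}, this gives
\[
\pm\dot\Sigma_k\le C(1+|\log|\xi_k||)\Sigma_k .
\]
So any subvector of class $k$ has information at most $CN(1+\log^2|\xi_k|)$.

Fix a small $b$. The classes with $|\xi_k|<b$ contribute at most
$CN^2\int_{|\xi|<b}(1+\log^2|\xi|)\,\dd\xi$. By Lemma \ref{lem-good}, the remaining bad classes
contribute $o(N^2)$.

Now let $k$ be good with $|\xi_k|\ge b$. The entries of $V_\rho$ are
$(\rho^{|i-i'|}-\rho^{i+i'})/(1-\rho^2)$, and $\rho\le\rho_0<1$. So the block $i,i'>J_0$ of
$\Sigma_k$ differs by $O(1)$ in Hilbert--Schmidt norm from the circulant matrix with symbol
$\ee^{c\varsigma}f_N(\xi_k,\cdot)$. The same holds for their derivatives. These matrices have
bounded norms, and the two covariance matrices have bounded inverses. The information of the
class is therefore
\[
\frac{N-J_0}2\int_{\mathbb T}(g_1+ag_2+c)^2(\xi_k,\cdot)+o(N),
\]
uniformly in $k$ and $h$. Sum over $k$, divide by $M_1M_2N$ to pass from $\varsigma$ to $h$,
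and let $b\downarrow0$.
\end{proof}

\subsubsection{Auxiliary results for the minimax bounds}

\begin{lem}\label{lem-good}
On a balanced grid there are $o(N)$ bad classes.
\end{lem}

\begin{proof}
By \eqref{weyl}, the first $2N$ points of a class have norm $O(N)$. Let $l\ne l'$ be two of
them with $|l|=|l'|$. Then
\[
(l_1-l_1')(l_1+l_1')=-(l_2-l_2')(l_2+l_2').
\]
Since $l_a+l_a'\equiv2k_a\not\equiv0\pmod{2M_a}$ and $l\ne l'$, both sides are non-zero. Since
$l_1\equiv l_1'\pmod{2M_1}$, there are $O(N^2/M_1)=O(N^{3/2})$ choices of $(l_1,l_1')$. For each
choice, the divisor bound leaves $N^{o(1)}$ choices of $(l_2,l_2')$. Thus all classes together
contain at most $N^{3/2+o(1)}$ such pairs, and at most $N^{3/4+o(1)}$ classes are bad.
\end{proof}

\begin{lem}\label{lem-int}
Take $J\le N+1$ points of one class with distinct norms, and let $\rho_1>\dots>\rho_J$ be the
corresponding values of $\ee^{-\lambda_l\Delta}$. For any $y_0,\dots,y_{J-1}\in[-1,1]$ there are
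$a_1,\dots,a_J$ such that
\[
\sum_ja_j\rho_j^i=y_i\quad(0\le i<J),\qquad |a_j|\le(CN)^J\prod_{j'}\rho_{j'}^{-1}.
\]
If $y_i=0$ for $J_0<i<J$, then $|\sum_ja_j\rho_j^i|\le CN2^{-(J-J_0)}$ for all $i>J_0$.
\end{lem}

\begin{proof}
Take $a_j=\sum_iy_ib_{j,i}$, where $b_{j,i}$ is the coefficient of $\omega^i$ in
$\prod_{j'\ne j}(\omega-\rho_{j'})/(\rho_j-\rho_{j'})$. The squared norms are distinct integers,
so $|\rho_j-\rho_{j'}|\ge(1-\ee^{-\theta_2\pi^2\Delta})\rho_{j'}$. The coefficients of the
numerator have absolute sum at most $2^J$. This gives the first claim.

Put $p(\omega)=\prod_j(1-\rho_j\omega)$, $x(\omega)=\sum_ja_j/(1-\rho_j\omega)$ and
$y(\omega)=\sum_{i\le J_0}y_i\omega^i$. Then $px$ is a polynomial of degree less than $J$, and
$x-y=O(\omega^J)$. So $p(x-y)$ is minus the part of $py$ of degree at least $J$. That part
involves only coefficients of $p$ of order at least $J-J_0$. Their absolute sum is at most
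\[
2^{-(J-J_0)}\prod_j(1+2\rho_j)\le C2^{-(J-J_0)}.
\]
Finally, $\rho_1<1$ and the other points have $|l|\ge M_1\wedge M_2$. So the coefficients of
$1/p$ are at most $\prod_{j\ge2}(1-\rho_j)^{-1}\le C$. The second claim follows.
\end{proof}

\begin{lem}\label{lem-b}
On a balanced grid, $0<\mathcal J_*<\infty$ and $\limsup_{b\downarrow0}v_b\le1/\mathcal J_*$.
\end{lem}

\begin{proof}
Let $f^0$ be the term $\xi'=\xi$ of $f$. As $\xi\to0$, we have $f^0\to\infty$ uniformly on
$\mathbb T$, while $f-f^0$ and its derivatives stay bounded. Hence
$g=(f^0/f)\pd_\beta\log f^0+O(1)$ and $f^0/f\to1$. Moreover,
\begin{gather*}
\pd_\gamma\log f^0=-2\operatorname{Re}\frac{\rho\omega}{1-\rho\omega}+O(1),\qquad
\pd_{\theta_2}\log f^0=|\xi|^2\pd_\gamma\log f^0=O(1),\\
\pd_\alpha\log f^0=-\log|\xi|^2,\qquad \pd_\nu\log f^0=-\alpha^*|\xi|^{-2}.
\end{gather*}
Thus $g_1,g_2\in L^2(\mathcal B_0\times\mathbb T)$, and Lemma \ref{lem-id} gives
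$0<\mathcal J_*<\infty$.

On $\mathbb T$, the leading term of $\pd_\gamma\log f^0$ has mean zero and mean square
$2\rho^2/(1-\rho^2)\asymp|\xi|^{-2}$. Neither $|\xi|^{-2}$ nor $|\xi|^{-4}$ is integrable at the
origin. So $a_3g_3+a_4g_4\in L^2(\mathcal B_0\times\mathbb T)$ only if $a_3=a_4=0$.

By the Schur complement formula,
\[
1/v_b=\tfrac12\min_{a_0,a_2,a_3,a_4}\mathsf E_b[(g_1+a_0+a_2g_2+a_3g_3+a_4g_4)^2].
\]
Suppose that this tends to a limit below $\mathcal J_*$ along some sequence $b\downarrow0$. By
linear independence on one fixed band, the minimizers are bounded, so a subsequence converges.
By Fatou's lemma, the limiting combination has $\frac12\mathsf E_0[(\cdot)^2]<\mathcal J_*$.
This forces $a_3=a_4=0$, which contradicts the definition of $\mathcal J_*$.
\end{proof}

\subsection{Proof of Theorem \ref{th3}}

We drop the asterisks. Write $\lambda=\lambda_\fl$, $\mu=\mu_\fl$,
$\varrho=\ee^{-\lambda\Delta_n}$ and $x_i=x_\fl(\widetilde t_i)$. Put $R_i=\widehat x_i-x_i$ and
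$R_i'=R_i-\varrho R_{i-1}$.

\begin{prop}\label{prop4}
$\sum_iR_{i-1}^2=o_\PP(1)$ and $n\sum_i(R_i')^2=O_\PP(N^{-2})+o_\PP(\epsilon^2)$.
\end{prop}

The variables $\zeta_i=x_i-\varrho x_{i-1}$ are independent and centred normal, with variance
$\epsilon^2\mu^{-\alpha}\Delta_n(1+O(\Delta_n))$. We have
\[
\frac{\widehat\varrho-\varrho}{\Delta_n}
=\frac{\sum_i\widehat x_{i-1}(\zeta_i+R_i')}{\Delta_n\sum_i\widehat x_{i-1}^2}.
\]
The denominator tends in probability to
$\mathcal E=x_\fl(0)^2(1-\ee^{-2\lambda})/(2\lambda)$. By Proposition \ref{prop4} and the
Cauchy--Schwarz inequality,
\[
\sum_iR_{i-1}\zeta_i=o_\PP(\epsilon),\qquad
\sum_i\widehat x_{i-1}R_i'=O_\PP(N^{-1})+o_\PP(\epsilon).
\]
The martingale sum $\sum_i(x_{i-1}-\EE x_{i-1})\zeta_i$ is $O_\PP(\epsilon^2)$. Together with
Theorem \ref{th1}, this gives
\begin{equation}\label{th0}
\widehat\theta_0-\theta_0=\mathcal E^{-1}\sum_i(\EE x_{i-1})\zeta_i+O_\PP(N^{-1})+o_\PP(\epsilon).
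\end{equation}
The first term is normal with variance $\epsilon^2(\mu^{-\alpha}/\mathcal E+o(1))$. This proves
the rate.

If $N\epsilon\to\infty$, then $\sum_i(R_i')^2=o_\PP(\epsilon^2/n)$ and
$\widehat\varrho-\varrho=O_\PP(\epsilon/n)$. Hence
\[
\sum_i(\widehat x_i-\widehat\varrho\,\widehat x_{i-1})^2
=\sum_i(\zeta_i+R_i')^2-(\widehat\varrho-\varrho)^2\sum_i\widehat x_{i-1}^2
=\sum_i\zeta_i^2+o_\PP(\epsilon^2n^{-1/2}).
\]
Since $\widehat\alpha-\alpha=O_\PP(N^{-1})$, we obtain
\[
\sqrt n(\widehat\mu_0-\mu_0)=-\frac\mu{\alpha\sqrt n}
\sum_i\Bigl(\frac{\zeta_i^2}{\EE\zeta_i^2}-1\Bigr)+o_\PP(1).
\]
This sum is uncorrelated with the one in \eqref{th0}. Lyapunov's theorem gives the joint normal
limit. \qed

\subsubsection{Proof of Proposition \ref{prop4}}

The function
\[
\phi(y,z)=2\sin(\pi\fl_1y)\sin(\pi\fl_2z)
\bigl(\ee^{\{(\widehat\kappa-\kappa)y+(\widehat\eta-\eta)z\}/2}-1\bigr)
\]
vanishes on $\pd D$. By Theorem \ref{th1}, its $C^2$-norm is $O_\PP(N^{-1})$. Let $(\phi_k)$ be
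$(M_1M_2)^{-1/2}\mathsf O$ applied to its grid values. The matrix $\mathsf O$ diagonalizes the
five-point Dirichlet Laplacian, whose $k$-th eigenvalue has modulus at least $4|k|^2$. Hence
\begin{equation}\label{phi}
\sum_{k\in\KK}|k|^4\phi_k^2=O_\PP(N^{-2}).
\end{equation}

Put $x_k^+=\sum_{l\in\mathcal C_k\setminus\{k\}}x_l$. By \eqref{alias},
\[
R_i=x^+_\fl(\widetilde t_i)+\sum_{k\in\KK}\phi_k\{x_k(\widetilde t_i)+x_k^+(\widetilde t_i)\}.
\]
All the times used satisfy $t\gtrsim N^{-1/2}$. For $l=k+2(M_1p_1,M_2p_2)$ we have
$|l|\ge(M_1\wedge M_2)|p|$. The explicit form of $x_l$ then gives, uniformly in $k$ and these times,
\begin{gather*}
\EE x_k^+(t)^2\le C\bigl(\epsilon^2M_1^{-2-2\alpha}+\ee^{-c\sqrt N}\bigr),\qquad
\EE x_k(t)^2\le C,\\
\EE\{x_k(t+\Delta_n)-\varrho x_k(t)\}^2\le C\bigl(|k|^4\Delta_n^2x_k(0)^2+\epsilon^2\Delta_n\bigr).
\end{gather*}
Apply the Cauchy--Schwarz inequality with \eqref{phi}, and use $\sum_k|k|^{-4}<\infty$ and
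$\sum_kx_k(0)^2\le\|X_0\|^2$. We find
\begin{align*}
\sum_iR_{i-1}^2&=O_\PP\bigl(nN^{-2}+n\epsilon^2M_1^{-2-2\alpha}\bigr),\\
n\sum_i(R_i')^2&=O_\PP\bigl(N^{-2}+n\epsilon^2N^{-2}+n^2\epsilon^2M_1^{-2-2\alpha}\bigr).
\end{align*}
Both claims now follow from [C]. \qed

\end{document}
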